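# By Every Measure: Minimum Spanning Trees with Near-Optimal Degrees in All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether one minimum spanning tree (MST) can have nearly optimal degrees under every symmetric measure of load. We show that every connected graph with edge costs has an MST in which, for all $k$ at once, the $k$ largest degrees sum to at most $k-1$ more than in any other MST. The coefficient of $k$ is best possible. In polynomial time we find an MST with error $2k-1$. For graphs without costs we achieve error $k$, and the tree we compute is locally optimal in the sense of Fürer and Raghavachari.

The picture changes when we compete with all trees that meet a cost budget. If the budget may be exceeded by a fixed integer factor $\beta\ge1$, the best simultaneous approximation ratio on $n$-node graphs is $\Theta(n^{1/(2\beta+1)})$. The algorithms with costs rest on an operation that merges two trees and at most adds their cost premiums over an MST.

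## 1. INTRODUCTION

### 1.1 Motivation and formulation

The degree of a node in a broadcast tree measures how much copying the node must do. The maximum degree is a coarse summary of these loads. Once one node is forced to have high degree, this objective is indifferent to all the others. A designer might instead care about the ten busiest nodes or the sum of squared degrees, or might not yet know which measure will matter.

The algorithm of Könemann and Ravi [13] suggests that no choice is needed. It uses Lagrangean multipliers to modify the edge costs, and then improves an MST by cost-neutral swaps. Their analysis concerns the maximum degree and measures progress by the potential $\sum_v 3^{\delta_T(v)}$, where $\delta_T(v)$ is the degree of $v$ in $T$. The test for an improving swap, however, mentions neither objective. It only asks that load move from a busier node to less busy ones. This leads to our question:

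*Is there one way to break the ties among minimum spanning trees that is nearly best for all symmetric measures of degree?*

Throughout, $G=(V,E)$ is a connected simple graph on $n\ge3$ nodes with nonnegative rational edge costs $c$. We write $\mathtt{mst}$ for the cost of an MST, and $\mathrm{top}_k(T)$ for the sum of the $k$ largest degrees of $T$. For a budget $C\ge\mathtt{mst}$, let

$$\mathtt{opt}_k(C)=\min\{\mathrm{top}_k(T): T\text{ a spanning tree},\ c(T)\le C\},\qquad \mathtt{opt}_k=\mathtt{opt}_k(\mathtt{mst}).$$

These $n$ objectives control all the others. Let $\alpha,\gamma\ge 0$, and suppose that $\mathrm{top}_k(T)\le\alpha\,\mathrm{top}_k(R)+\gamma k$ for every $k$. By the theory of weak majorization [15],

$$f(\delta_T)\le f(\alpha\,\delta_R+\gamma\mathbf 1) \tag{1}$$

for every symmetric, convex, nondecreasing function $f$. This includes every monotone symmetric norm, as well as the potential above.

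### 1.2 Previous work and our results

For the maximum degree without costs, Fürer and Raghavachari [7] achieve additive error one. Faster algorithms with this guarantee have appeared recently [2]. With costs, the work of Fischer [5], Könemann and Ravi [13] and Goemans [9] led to the theorem of Singh and Lau [16], which gives error one at optimal cost. All of these results concern $k=1$.

Other measures have been treated one at a time. For a prescribed $p$, Makarychev and Sviridenko [14] approximate the $\ell_p$ norm of the weighted degrees. Dinitz, Kortsarz and Li [4] approximate a prescribed $\ell_p$ norm of the degrees together with the cost. Both guarantees are multiplicative.

Solutions that are exactly optimal for all $k$ exist for semi-matchings [10] and, more generally, for M-convex sets [6]. Spanning trees do not have this property, and we know of no earlier simultaneous additive guarantee for their degrees. Our main result shows that they miss the property by less than one unit per node.

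THEOREM 1.

1. *There is an MST $T$ with $\mathrm{top}_k(T)\le\mathtt{opt}_k+k-1$ for all $k$.*
2. *An MST $T$ with $\mathrm{top}_k(T)\le\mathtt{opt}_k+2k-1$ for all $k$ can be computed in polynomial time.*
3. *For every $k\ge5$ there is a graph with zero costs in which each spanning tree $T$ has $\mathrm{top}_1(T)\ge\mathtt{opt}_1+1$ or $\mathrm{top}_k(T)\ge\mathtt{opt}_k+k-3$.*

At $k=1$, part 2 matches the guarantee of [16] for MSTs, which is optimal unless P = NP. The same tree serves every other $k$. We do not know whether the coefficient 2 in part 2 can be lowered to 1 in general, but it can when there are no costs.

To state this, recall the local search of [7]. A swap that inserts $uv$ and deletes an edge at $w$ is an *improvement* if $\max\{\delta_T(u),\delta_T(v)\}+1<\delta_T(w)$. A tree is *locally optimal* if it admits no improvement. Könemann and Ravi point out that no polynomial-time construction of such a tree is known [13, Section 2.1], and they use a weaker notion instead.

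THEOREM 2. *If all costs are zero, we can compute in polynomial time a locally optimal spanning tree $T$ with $\mathrm{top}_k(T)\le\mathtt{opt}_k+k$ for all $k$.*

Every tree has $\mathrm{top}_k\ge2k$ for $k\le n-2$, and all trees agree for $k\ge n-1$. By (1), the tree of Theorem 2 is therefore a $3/2$-approximation for every monotone symmetric norm. No smaller ratio is possible unless P = NP, as the Hamiltonian path problem shows. In the same way, Theorem 1 gives a simultaneous 2-approximation among MSTs.

Finally, we allow the competing trees to cost more than an MST. For the maximum degree, constant slack in the cost is enough for a good guarantee [13]. For all norms at once it is not, and we determine the trade-off.

THEOREM 3. *Let $\beta\ge1$ be an integer.*

1. *Given $C\ge\mathtt{mst}$, we can compute in polynomial time a spanning tree $T$ with $c(T)\le\mathtt{mst}+\beta(C-\mathtt{mst})$ and*
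$$\mathrm{top}_k(T)\le6\,n^{1/(2\beta+1)}\,\mathtt{opt}_k(C)\quad\text{for all }k.$$
2. *There are arbitrarily large instances with $\mathtt{mst}=0$ and $C=1$ in which every spanning tree $T$ of cost at most $\beta$ has*
$$\mathrm{top}_k(T)\ge\frac{n^{1/(2\beta+1)}}{10(\beta+1)}\,\mathtt{opt}_k(C)\quad\text{for some }k.$$
3. *For $0<\epsilon\le1$, a value $\beta=O(\epsilon^{-1}\log n)$ in part 1 suffices to obtain $\mathrm{top}_k(T)\le(1+\epsilon)\mathtt{opt}_k(C)+2k$ for all $k$. In the worst case, any constant simultaneous ratio requires $\beta=\Omega(\log n)$.*

For instance, if the budget must be respected exactly, the best simultaneous ratio is $\Theta(n^{1/3})$.

### 1.3 Technique: Merging from the Top Down

A tree that is good for one value of $k$ has little total degree above a certain threshold. We take one such tree for each $k$ and visit them in decreasing order of threshold. At each visit we import as many edges as we can without raising any degree more than one above the current threshold. This cannot spoil the guarantees obtained at higher thresholds.

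When no further edge can be imported, the nodes that block us form a witness set. A tree has fewer edges inside this set than the set has nodes, which bounds the loss by one per node. This way of counting goes back to [7].

Bousquet et al. [1, Theorem 15] show that a tree of maximum degree $d$ can be transformed by swaps into any tree of maximum degree $d-1$ without exceeding degree $d$. Our merge extends that statement in two ways. It allows both trees to exceed the threshold, and it controls the cost.

Section 2 treats graphs without costs and introduces the counting argument. Section 3 states the algorithm for general costs, and Section 4 analyzes it and gives the lower bounds.

## 2. TREES WITHOUT COSTS

### 2.1 Excess and witness sets

For an integer $t$, the *excess* of a tree $T$ over $t$ is

$$\mathrm{ex}_t(T)=\sum_{v\in V}\max\{0,\delta_T(v)-t\}.$$

Bounding each of the $k$ largest degrees by $t$ plus its excess gives the following standard fact.

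PROPOSITION 1. *For all $k$ and $t$ we have $\mathrm{top}_k(T)\le kt+\mathrm{ex}_t(T)$. Equality holds if $t$ is the $k$-th largest degree of $T$.*

DEFINITION 1. *A set $W\subseteq V$ is a* $t$-layer *of $T$ if it contains every node of degree greater than $t$ and no node of degree less than $t$. A set $W$ is* closed *for $T$ if no edge of $G$ joins two different components of $T-W$.*

We say that an edge *avoids* $W$ if it has no end in $W$. The set $W$ is closed exactly when $T-W$ is a maximal forest of $G-W$. In that case no spanning tree has more edges avoiding $W$ than $T$ has.

PROPOSITION 2. *Let $T$ and $R$ be spanning trees, and let $W$ be a nonempty $t$-layer of $T$. If $T$ has at least as many edges avoiding $W$ as $R$ has, then*
$$\mathrm{ex}_t(T)\le\mathrm{ex}_{t-1}(R)-1.$$

Proof: Both trees have $n-1$ edges. Hence the number of edges of $T$ that meet $W$ is at most the corresponding number for $R$, which is at most $\sum_{v\in W}\delta_R(v)$. At most $|W|-1$ edges of $T$ have both ends in $W$. Therefore

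$$\mathrm{ex}_t(T)=\sum_{v\in W}\delta_T(v)-t|W|\le\sum_{v\in W}\delta_R(v)+|W|-1-t|W|\le\mathrm{ex}_{t-1}(R)-1.\qquad■$$

### 2.2 An improvement step

The next lemma is the augmentation procedure of [7], run at an arbitrary threshold. An existential form appears in [11, Theorem 2.1]. We include the proof because we need the last assertion, which lets us combine different thresholds.

LEMMA 1. *Given a spanning tree $T$ and an integer $t$, we can find in polynomial time either*

(a) *a closed $t$-layer of $T$, or*

(b) *a spanning tree $T'$ with $\mathrm{ex}_t(T')<\mathrm{ex}_t(T)$ and $\delta_{T'}(y)\le\max\{\delta_T(y),t\}$ for all $y$.*

*In case (b), let $X$ be any set that is closed for $T$ and consists of nodes of degree at least $t$. Then $T$ and $T'$ have the same edges meeting $X$, and $X$ is closed for $T'$.*

Proof: We maintain a $t$-layer $W$ of $T$, initially $\{v:\delta_T(v)\ge t\}$. For $x\notin W$, let $K(x)$ be the component of $T-W$ that contains $x$. For each such $x$ we store a spanning tree $T_x$ with these properties:

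- $T_x$ differs from $T$ only in edges with both ends in $K(x)$.
- $\delta_{T_x}(x)\le t-1$.
- $\delta_{T_x}(y)\le\max\{\delta_T(y),t\}$ for all $y$.

Initially $T_x=T$.

If $W$ is closed, we return it. Otherwise, choose an edge $uv$ of $G$ with $u,v\notin W$ and $K(u)\ne K(v)$. Let $\tilde T$ agree with $T_u$ inside $K(u)$, with $T_v$ inside $K(v)$, and with $T$ elsewhere. We have only replaced spanning trees of $K(u)$ and $K(v)$. So $\tilde T$ is a spanning tree, and $\tilde T-Y$ has the same components as $T-Y$ for every $Y\subseteq W$.

In particular, the path $P$ from $u$ to $v$ in $\tilde T$ meets $W$. For each $w\in W$ on $P$, choose an edge $f_w$ of $P$ at $w$ and set $T_w=\tilde T+uv-f_w$. Both $u$ and $v$ have degree at most $t-1$ in $\tilde T$. Hence $T_w$ has the third property above, and $\delta_{T_w}(w)=\delta_T(w)-1$.

If one of these nodes $w$ has $\delta_T(w)>t$, we return $T'=T_w$. Otherwise they all have degree $t$, and we remove them from $W$. Now $P$, $K(u)$ and $K(v)$ lie in one component of $T-W$, so the new trees $T_w$ have all three properties. The old trees keep them. Since $W$ shrinks, there are at most $n$ rounds.

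For the last assertion, note that $X\subseteq W$ initially. As long as this holds, $u$ and $v$ lie in one component of $T-X$, because $X$ is closed. They then lie in one component of $\tilde T-X$, and so $P$ avoids $X$. Thus no node of $X$ ever leaves $W$, and no edge meeting $X$ is ever inserted or deleted. It follows that $T'$ has as many edges avoiding $X$ as $T$ has, so $X$ is closed for $T'$. ■

### 2.3 A locally optimal tree

Proof of Theorem 2: Start with any spanning tree. For $t=n,n-1,\dots,2$, apply Lemma 1 repeatedly until it returns a closed $t$-layer $W_t$. The excess is less than $2n$, so this takes $O(n^2)$ applications in total.

We claim that each $W_t$ is still a closed $t$-layer of the final tree $T$. Later steps use thresholds below $t$. By the last assertion of Lemma 1, they keep $W_t$ closed and leave the degrees of its nodes unchanged. The nodes outside $W_t$ have degree at most $t$, and outcome (b) preserves this bound. This proves the claim.

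Let $R$ attain $\mathtt{opt}_k$, and let $\tau$ be its $k$-th largest degree. If $W_{\tau+1}$ is empty, then $\mathrm{ex}_{\tau+1}(T)=0$. Otherwise Proposition 2 applies. In both cases $\mathrm{ex}_{\tau+1}(T)\le\mathrm{ex}_\tau(R)$. By Proposition 1,

$$\mathrm{top}_k(T)\le k(\tau+1)+\mathrm{ex}_\tau(R)=\mathtt{opt}_k+k.$$

Finally, suppose that inserting $uv$ and deleting an edge at $w$ is an improvement. Put $t=\delta_T(w)-1$. Then $w\in W_t$, while $u$ and $v$ have degree less than $t$ and lie outside $W_t$. Since $W_t$ is closed, the tree path from $u$ to $v$ avoids $W_t$. But this path contains $w$, a contradiction. ■

## 3. THE MERGING ALGORITHM

Lemma 1 modifies two components of $T-W$ independently. With costs, that argument breaks down: the cycle of a cost-neutral swap may pass through $W$ along cheaper edges. We therefore guide the swaps by a second tree.

**Algorithm 1** The procedure `Merge`.

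```
Given: spanning trees T and R, and an integer threshold τ
U ← T
while some edge uv in R \ U has δ_U(u) ≤ τ and δ_U(v) ≤ τ do
    f ← a most expensive edge outside R on the cycle of U + uv
    U ← U + uv − f
end while
return U
```

The edge $f$ exists because $R$ has no cycle. Each iteration enlarges $U\cap R$, so there are fewer than $n$ iterations.

The main procedure receives a set $K\subseteq\{1,\dots,n\}$ and one spanning tree $R_k$ for each $k\in K$. We explain how to choose these trees in Section 4.3.

**Algorithm 2** Combining the trees $R_k$.

```
Given: spanning trees R_k for k in K
τ_k ← the k-th largest degree of R_k
s_k ← the excess of R_k over τ_k
T ← MST(G, c)
for k in K, in lexicographically nonincreasing order of (τ_k, s_k), do
    T ← Merge(T, R_k, τ_k)
end for
return T
```

## 4. ANALYSIS

We first bound the cost and the degrees of a single merge. We then analyze Algorithm 2 and derive Theorems 1 and 3.

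### 4.1 The cost of a merge

Call $p(T)=c(T)-\mathtt{mst}$ the *premium* of $T$.

LEMMA 2. *The tree $U=\mathtt{Merge}(T,R,\tau)$ satisfies $p(U)\le p(T)+p(R)$.*

Proof: Fix $\theta\ge0$. For an edge set $F$, write $F_\theta=\{e\in F:c_e\le\theta\}$. Let $r$ be the rank function of the graphic matroid, and let $A=U\cap R$. The set $A$ only grows during the procedure.

We claim that $A\cup U_\theta$ always spans $T_\theta$. This is true at the start. A swap can remove an edge from $A\cup U_\theta$ only if $c_f\le\theta$. In that case, by the choice of $f$, every other edge of the cycle lies in $R$ or has cost at most $\theta$. All these edges belong to the new set $A\cup U_\theta$, which therefore spans $f$. This proves the claim.

For the final tree $U$, the claim gives

$$r(A\cup T_\theta)\le|U_\theta|+|A\setminus A_\theta|. \tag{2}$$

Now apply submodularity to $A\cup T_\theta$ and $T_\theta\cup R_\theta$. Their union contains the forest $A\cup R_\theta$, and their intersection contains the forest $T_\theta$. The second set lies in $E_\theta$. Hence

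$$r(A\cup T_\theta)+r(E_\theta)\ge|A\setminus A_\theta|+|R_\theta|+|T_\theta|. \tag{3}$$

An MST $M$ has $|M_\theta|=r(E_\theta)$. Combining (2) and (3), we obtain

$$|U_\theta|+|M_\theta|\ge|T_\theta|+|R_\theta|.$$

Every spanning tree $F$ has $c(F)=\int_0^\infty(n-1-|F_\theta|)\,d\theta$. Integrating yields $c(U)+c(M)\le c(T)+c(R)$. ■

### 4.2 The degrees after merging

LEMMA 3. *The tree $U=\mathtt{Merge}(T,R,\tau)$ has the following properties.*

1. $\delta_U(v)\le\max\{\delta_T(v),\tau+1\}$ *for all $v$.*
2. *Either $U=R$, or $\mathrm{ex}_{\tau+1}(U)\le\mathrm{ex}_\tau(R)-1$.*

Proof: A degree increases only when it is at most $\tau$, which gives the first property.

Suppose that $U\ne R$, and let $W=\{v:\delta_U(v)\ge\tau+1\}$. Since the loop has stopped, every edge of $R\setminus U$ meets $W$. So $W$ is nonempty, and every edge of $R$ that avoids $W$ lies in $U$. Proposition 2 with $t=\tau+1$ gives the second property. ■

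LEMMA 4. *The output $T$ of Algorithm 2 satisfies $p(T)\le\sum_{k\in K}p(R_k)$, and*
$$\mathrm{top}_k(T)\le\mathrm{top}_k(R_k)+k-1\quad\text{for all }k\in K.$$

Proof: The bound on the premium follows from Lemma 2. Fix $k\in K$ and write $\tau=\tau_k$. By Proposition 1, $\mathrm{top}_k(R_k)=k\tau+s_k$.

First suppose that $s_k\ge1$. Then $\mathrm{ex}_{\tau+1}(R_k)\le s_k-1$. In either case of Lemma 3, the tree just after the merge with $R_k$ has excess at most $s_k-1$ over $\tau+1$. Later merges have thresholds at most $\tau$, so they cannot increase this excess. Thus

$$\mathrm{top}_k(T)\le k(\tau+1)+s_k-1=\mathrm{top}_k(R_k)+k-1.$$

Now suppose that $s_k=0$. Let $j$ be the last index processed with $\tau_j=\tau$. Our ordering ensures that $s_j=0$. An excess cannot be negative, so by Lemma 3 this merge returns $R_j$, which has maximum degree $\tau$. All later thresholds are at most $\tau-1$, so the maximum degree stays at most $\tau$. Hence $\mathrm{top}_k(T)\le k\tau=\mathrm{top}_k(R_k)$. ■

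### 4.3 Choosing the trees $R_k$

To compute the trees, we use the following case of a theorem of Király, Lau and Singh.

THEOREM 4. [12] *Suppose that we are given a matroid with an independence oracle, costs on its elements, and sets $H_1,\dots,H_m$ with integer bounds $g_1,\dots,g_m$. Suppose that each element lies in at most two of the sets. If some basis $B^*$ has $|B^*\cap H_i|\le g_i$ for all $i$, then a polynomial-time algorithm finds a basis $B$ that costs no more than any such $B^*$ and has $|B\cap H_i|\le g_i+1$ for all $i$.*

LEMMA 5. *Given $k$ and $C\ge\mathtt{mst}$, we can compute in polynomial time a spanning tree $R_k$ with $c(R_k)\le C$ and $\mathrm{top}_k(R_k)\le\mathtt{opt}_k(C)+k$.*

Proof: Let $T^*$ attain $\mathtt{opt}_k(C)$. Let $\tau$ be its $k$-th largest degree, and let $s=\mathrm{ex}_\tau(T^*)$. Assume for now that we know $\tau$ and $s$.

Give each node $n$ tokens of cost zero. Take the direct sum of the graphic matroid of $G$ and the uniform matroid of rank $n^2-s$ on the tokens. Let $H_v$ consist of the edges and tokens at $v$, with bound $\tau+n$. Each element lies in at most two of these sets.

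A basis consists of a spanning tree and all but $s$ of the tokens. If it omits $o_v$ tokens at $v$, then the bound on $H_v$ says that $v$ has degree at most $\tau+o_v$. The tree $T^*$ gives such a basis, with $o_v=\max\{0,\delta_{T^*}(v)-\tau\}$.

Theorem 4 therefore returns a tree $R$ of cost at most $C$, and numbers $o_v\ge0$ with sum $s$, such that $\delta_R(v)\le\tau+1+o_v$ for all $v$. It follows that

$$\mathrm{top}_k(R)\le k(\tau+1)+s=\mathtt{opt}_k(C)+k.$$

There are $O(n^2)$ candidates for $(\tau,s)$. We try them all, and keep the tree with the smallest $\mathrm{top}_k$ among those returned with cost at most $C$. ■

COROLLARY 1. *Given $C\ge\mathtt{mst}$ and $K\subseteq\{1,\dots,n\}$, we can compute in polynomial time a spanning tree $T$ with $p(T)\le|K|(C-\mathtt{mst})$ and*
$$\mathrm{top}_k(T)\le\mathtt{opt}_k(C)+2k-1\quad\text{for all }k\in K.$$

Proof: Run Algorithm 2 on the trees from Lemma 5, and apply Lemma 4. ■

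### 4.4 Minimum spanning trees

Proof of Theorem 1: Take $K=\{1,\dots,n\}$. For part 1, apply Lemma 4 to MSTs $R_k$ that attain $\mathtt{opt}_k$. All their premiums are zero, so the output is an MST. Part 2 is Corollary 1 with $C=\mathtt{mst}$.

For part 3, let $q=k-2\ge3$. Join two nodes $h$ and $g$ by $q$ internally disjoint paths $h\,a_i\,z_i\,g$. Attach $q$ leaves to $h$, one leaf to $g$, and two leaves to each $z_i$.

A spanning tree contains one of the $q$ paths entirely and omits exactly one edge from each of the others. The node $h$ always has degree at least $q+1$, and no other node can have degree more than $q+1$. Hence $\mathtt{opt}_1=q+1$, and a tree attains this value only if every omitted edge is of the form $ha_i$.

In such a tree, $h$ and $g$ have degree $q+1$ and every $z_i$ has degree 4. So $\mathrm{top}_k\ge6q+2$.

If we omit edges of the form $z_ig$ instead, then $h$ has degree $2q$, $g$ has degree 2, and the degrees of the $z_i$ sum to $3q+1$. All other degrees are at most 2. Thus $\mathtt{opt}_k\le5q+3$, and the difference is at least $q-1=k-3$. ■

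### 4.5 Larger budgets: Upper bounds

When $C>\mathtt{mst}$, each merge may cost us a premium, so we can afford only a few values of $k$. We space them geometrically, as is usual in norm optimization [3; 8].

For every tree, $\mathrm{top}_k$ is nondecreasing in $k$ and $\mathrm{top}_k/k$ is nonincreasing. Hence

$$\mathrm{top}_k(T)\le\max\{1,k/j\}\,\mathrm{top}_j(T)\quad\text{and}\quad\mathtt{opt}_j(C)\le\max\{1,j/k\}\,\mathtt{opt}_k(C). \tag{4}$$

Proof of the upper bounds in Theorem 3: Let $\alpha=n^{1/(2\beta+1)}$, and apply Corollary 1 with

$$K=\{\lceil\alpha^{2i-1}\rceil:1\le i\le\beta\}.$$

The premium is at most $\beta(C-\mathtt{mst})$. Since $\mathtt{opt}_j(C)\ge j$, we have $\mathrm{top}_j(T)\le3\,\mathtt{opt}_j(C)$ for all $j\in K$. This also holds for $j=n$, where all trees agree. By (4), for all $k$ and all $j\in K\cup\{n\}$,

$$\mathrm{top}_k(T)\le3\max\{k/j,\,j/k\}\,\mathtt{opt}_k(C).$$

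If $\alpha^{2i-2}\le k\le\alpha^{2i}$ for some $1\le i\le\beta$, take $j=\lceil\alpha^{2i-1}\rceil$. If $k>\alpha^{2\beta}$, take $j=n$. In both cases the maximum is at most $2\alpha$, which proves part 1.

For part 3, let $K$ consist of the numbers $\lceil(1+\epsilon)^i\rceil\le n$ with $i\ge0$. Then $|K|=O(\epsilon^{-1}\log n)$, and every $k$ has some $j\in K$ with $j\le k\le(1+\epsilon)j$. By (4),

$$\mathrm{top}_k(T)\le\frac kj\bigl(\mathtt{opt}_j(C)+2j\bigr)\le(1+\epsilon)\,\mathtt{opt}_k(C)+2k.\qquad■$$

### 4.6 Larger budgets: Lower bounds

We build several groups of overloaded nodes. Each group dominates one value of $k$, and relieving it takes the whole budget.

LEMMA 6. *For all integers $q\ge1$ and $a\ge2$, there is an instance with $\mathtt{mst}=0$ and $a^{2q+1}\le n\le4a^{2q+1}$ that has the following property. For every $\beta\le q$ and every spanning tree $T$ of cost at most $\beta$, some $k$ satisfies*
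$$\mathrm{top}_k(T)\ge\Bigl(1-\frac{\beta}{q+1}\Bigr)\frac a5\,\mathtt{opt}_k(1).$$

Proof: A *fan* consists of a hub, a path called its rim, and a spoke from the hub to each rim node. For $i=0,\dots,q$, group $i$ consists of $m_i=a^{2i}$ fans, each with $D_i=a^{q+1-i}$ rim nodes. All hubs of all groups are joined by a single path.

The spokes and the edges of the hub path cost zero. Each rim edge in group $i$ costs $1/(m_i(D_i-1))$, so the rim edges of each group have total cost one. Since $m_iD_i=a^{q+1+i}$, the bounds on $n$ follow.

We first bound $\mathtt{opt}_k(1)$ for $k=m_i$. Take the hub path and all spokes outside group $i$. In each fan of group $i$, take the rim and the spoke to one of its ends. This is a spanning tree of cost one.

Let $\tau=a^{q-i}+2$. Only the hubs of groups $j<i$ can have degree above $\tau$, and their total excess is at most $\sum_{j<i}m_jD_j\le2a^{q+i}$. By Proposition 1,

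$$\mathtt{opt}_{m_i}(1)\le m_i\tau+2a^{q+i}\le5a^{q+i}. \tag{5}$$

Now let $c(T)\le\beta$. In some group $i$, the tree $T$ spends at most $\beta/(q+1)$, so it uses at most this fraction of the group's rim edges. Each fan meets the rest of the graph only at its hub, so it contains exactly $D_i$ edges of $T$. Hence $T$ uses at least $(1-\beta/(q+1))\,m_iD_i$ spokes of group $i$. Summing the degrees of the $m_i$ hubs gives

$$\mathrm{top}_{m_i}(T)\ge\Bigl(1-\frac{\beta}{q+1}\Bigr)a^{q+1+i}.$$

Together with (5), this proves the lemma. ■

Proof of the lower bounds in Theorem 3: For part 2, take $q=\beta$. The ratio in Lemma 6 is $a/(5(\beta+1))$, and $a\ge(n/4)^{1/(2\beta+1)}\ge\frac12n^{1/(2\beta+1)}$.

For part 3, fix an integer $\rho\ge1$, and take $q=2\beta-1$ and $a=10\rho+1$. Every tree of cost at most $\beta$ then has ratio at least $a/10>\rho$ for some $k$. The instance has at most $4a^{4\beta-1}$ nodes, so $\beta=\Omega(\log n)$ for fixed $\rho$. ■

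## 5. CONCLUSIONS

### 5.1 Summary and remarks

Ties among minimum spanning trees can be broken in a way that is nearly best for every symmetric convex measure of degree. The reason is that merging at a low threshold does no harm at a high one, and that merging two MSTs gives an MST. Once the competing trees carry a positive premium, the premiums add up. Theorem 3 shows that this loss is unavoidable.

Theorem 1 applies in particular to the Lagrangean costs of [13]. Lemma 1 of that paper bounds the original cost of every MST under those costs. Our algorithm can therefore replace their local search step, and it returns a tree that is nearly best in every monotone symmetric norm among all optimum trees of the Lagrangean subproblem.

### 5.2 Extensions and open questions

The main question we leave open is whether error $k$ can be achieved in polynomial time for general costs. Our algorithm loses one unit per node in Lemma 5 and another in Lemma 4. Theorem 2 shows that a single unit suffices without costs.

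Two questions about local optimality also remain. Theorem 2 constructs a locally optimal tree, but it does not bound the length of an arbitrary sequence of improvements. It also does not cover the cost-neutral swaps of [5; 13]. Can an MST that admits no cost-neutral improvement be found in polynomial time?
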